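# Which isotropic jump processes on a Riemannian manifold solve a Lipschitz SDE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which isotropic Lévy generators with bounded jump lengths on a compact connected submanifold $K\subset\mathbb R^m$ come from a viable SDE with Lipschitz coefficients. Under Itô's mean-square Lipschitz condition all of them do, unless $K$ is a surface with $\chi(K)\ne0$. On such a surface, for jump lengths bounded by a number below the injectivity radius, a logarithmic integral test is necessary and sufficient. For the same jump lengths and $\chi(K)\neq 0$, we give an exact test under the pathwise Lipschitz condition in every dimension. On $S^2$ we solve both problems with no restriction on the jumps.

*Keywords: Viability; Isotropic Lévy process; Random maps; Euler characteristic.*

## 1. Introduction

Zhu [16] characterized the Lipschitz jump diffusions that stay on a closed submanifold, and illustrated the result on $S^2$. Abi Jaber [1] treated closed sets and non-Lipschitz coefficients. These criteria start from the coefficients. Here we start from a process on the manifold and ask whether viable Lipschitz coefficients exist. The natural candidates are the isotropic Lévy processes, which Applebaum and Estrade [2] construct from an SDE on the frame bundle.

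Sufficient conditions for representing a Lévy kernel by a regular jump coefficient are discussed by Stroock [14]. Kolokoltsov [9] constructed processes from kernels that are only Wasserstein-Lipschitz, and remarked that the usual SDE construction need not apply to them. For Markov kernels, Quas [11], Jost, Kell and Rodrigues [7], and Jost, Matveev, Portegies and Rodrigues [8] obtained regular random maps under regularity and positivity assumptions on a density. Separate obstructions are given in [8] and by Lavenant [10]. Su [15] observed that the walk with fixed step on $S^2$ is not generated by a group action. For isotropic kernels we obtain conditions that are both necessary and sufficient, allowing singular jump measures and infinite activity.

Let $K\subset\mathbb R^m$ be a smooth compact connected submanifold without boundary, of dimension $k\geq1$. We write $dx$ and $|\cdot|$ for normalized volume, $d$ for geodesic distance, and $P_x$ for the orthogonal projection onto $T_xK$. Let $\mathcal M_a\varphi(x)$ be the mean of $\varphi(\exp_x(av))$ over unit vectors $v\in T_xK$. Given $\kappa\ge0$, $\ell<\infty$ and a measure $\nu$ on $(0,\ell]$ with $\int a^2\nu(da)<\infty$, put
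$$\mathcal A\varphi=\frac\kappa2\Delta\varphi+\int(\mathcal M_a\varphi-\varphi)\,\nu(da).$$

We compare $\mathcal A$ with equations
$$X_t=x+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dW_s+\int_0^t\!\!\int_E\gamma(X_{s-},e)\tilde N(ds\,de).\tag{1.1}$$
Here $b,\sigma$ are Lipschitz, $\tilde N$ is a compensated Poisson measure with $\sigma$-finite intensity $n$ on a Borel subset $E$ of a Euclidean space, and $\gamma$ is Borel with $\gamma(x,\cdot)\in L^2(n)$. We consider the pathwise and the mean-square Lipschitz conditions:

**(PW)** $|\gamma(x,e)-\gamma(y,e)|\le\rho(e)|x-y|$ for some $\rho\in L^2(n)$;

**(MS)** $\int_E|\gamma(x,e)-\gamma(y,e)|^2n(de)\le C|x-y|^2$.

The first is the hypothesis of [16], where also $n(E)<\infty$. Our constructions have $n(E)<\infty$ whenever $\nu$ is finite.

**Definition 1.1.** The measure $\nu$ is *PW-realizable* (resp. *MS-realizable*) on $K$ if there is an equation (1.1) satisfying (PW) (resp. (MS)) whose solution from every $x\in K$ stays in $K$ and solves the martingale problem for $\mathcal A$.

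**Lemma 1.2.** *Realizability is equivalent to the existence of $(E,n)$ and a coefficient $\gamma$ on $K\times E$, satisfying the corresponding condition on $K$, such that*
$$\int_E\varphi(x+\gamma(x,e))\,n(de)=\int\mathcal M_a\varphi(x)\,\nu(da)\tag{1.2}$$
*for every $x\in K$ and every Borel $\varphi\ge0$ on $\mathbb R^m$ with $\varphi(x)=0$. In particular, it does not depend on $\kappa$.*

**Proof.** Let $\mathcal L$ be the generator of (1.1). If $\nu$ is realized, differentiating $\mathbb E\varphi(X_t)$ at $t=0$ gives $\mathcal L\varphi=\mathcal A\varphi$ on $K$ for $\varphi\in C_c^\infty$. Functions vanishing near $x$ give (1.2).

Conversely, put $\sigma=\sqrt\kappa P_x$ and $b=\mathcal A(\mathrm{id})$ on $K$. The drift is Lipschitz because $\|\mathcal M_a\mathrm{id}-\mathrm{id}\|_{C^1}\le Ca^2$. Extend $b,\sigma,\gamma$ by composing with the nearest-point projection $\Pi$ and multiplying by a cutoff equal to $1$ near $K$. Then $\mathcal L=\mathcal A$ on $K$.

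Choose a smooth $\varphi\le d_K^2$, where $d_K$ is the distance to $K$, which equals $d_K^2$ near $K$, is positive off $K$, and is constant outside a compact set. For $x$ near $K$ and $z=x-\Pi x$, the restriction of $\varphi(\cdot+z)$ to $K$ is maximal at $\Pi x$. Hence
$$\mathcal L\varphi(x)=\mathcal A[\varphi(\cdot+z)](\Pi x)\le0.$$
So $\mathcal L\varphi\le C\varphi$ everywhere, and Gronwall's inequality gives viability. $\square$

Section 2 treats general $K$. Section 3 gives the complete classification on $S^2$, with examples. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Realizability on closed submanifolds of $\mathbb R^m$

Let $w$ be the density of the absolutely continuous part of $\nu$. With $1/0=\infty$, put
$$\bar\nu(a)=\nu([a,\ell]),\qquad R(s,a)=\int_s^a\frac{dt}{w(t)},\qquad g(a)=\operatorname*{ess\,inf}_{0<s<a}\frac{w(s)}{s^{k-1}},$$
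$$J_M(a)=\int_0^as\log\Big(1+\frac{M(a)R(s,a)}{a^2}\Big)ds,\qquad J=J_{\bar\nu}.$$
When we pass to a part $\nu_1\le\nu$, the functions $w,R,g$ remain those of $\nu$.

The choice of $M$ matters little. Let $I_j=(2^{j-1},2^j]\cap(0,\ell]$. Since $\nu_1\{\bar\nu_1\le u\}\le u$, we have
$$\int_{I_j}\bar\nu_1^{-1/2}d\nu_1\le2\nu_1(I_j)^{1/2}.\tag{2.1}$$
Also $J_M\le J_{\bar\nu_1}+a^2(M/\bar\nu_1)^{1/2}$, because $\log(1+x)\le\sqrt x$. By Cauchy–Schwarz,
$$\int J_{\bar\nu_1}d\nu_1<\infty\ \text{ and }\ \sum_j4^j\sup_{I_j}M<\infty\quad\Longrightarrow\quad\int J_M\,d\nu_1<\infty.\tag{2.2}$$
The sum is finite for $M=\bar\nu$, and for $M=\nu(I_j)$ on $I_j$.

For $k\ge2$, a *profile ending at $a$* is a continuous, locally $H^1$ function $\theta:(0,\infty)\to[0,\ell]$ equal to $a$ on $[1,\infty)$. Let $\mu_\theta$ be the image of $1_{(0,1)}r^{k-1}dr$ under $\theta$, restricted to $(0,\ell]$, and let
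$$\mathcal E(\theta)=\int_0^1\Big(\theta'^2+\theta^2+\frac{S(\theta)^2}{r^2}\Big)r^{k-1}dr.$$
Here $S(t)=t$. When $K=S^2$ and $\ell=\pi$, we may instead take $S(t)=\sin t$.

The first lemma builds coefficients by projecting a random ambient vector, a device also used in [7].

**Lemma 2.1.** *Let $k\ge2$, and let $\theta_a$ be a Borel family of profiles ending at $a$, with*
$$\int\mu_{\theta_a}\,\nu(da)\le C\nu.\tag{2.3}$$
*If $\int\mathcal E(\theta_a)\nu(da)<\infty$, then $\nu$ is MS-realizable. If $\theta_a$ is $L(a)$-Lipschitz, $\theta_a\le L(a)$, $S(\theta_a(0+))=0$ and $L\in L^2(\nu)$, then $\nu$ is PW-realizable.*

**Proof.** Let $\xi$ be uniform in the unit ball of $\mathbb R^m$, and let $Z_x=P_x\xi$. The direction of $Z_x$ is uniform and independent of its length. The law of the length does not depend on $x$ and has density at most $Cr^{k-1}$. For a small $\lambda>0$ set
$$\gamma(x,a,\xi)=\exp_x\Big(\theta_a\big(|Z_x|/\lambda\big)\frac{Z_x}{|Z_x|}\Big)-x,\qquad n=\zeta(a)\nu(da)\otimes\mathbb P(d\xi).$$
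At $Z_x=0$ use the limit in the Lipschitz case, and $0$ otherwise.

We first choose $\zeta$. Define a positive operator $T$ on $L^\infty(\nu)$ by
$$(T\zeta)\,\nu=\int\zeta(a)\,\mathbb P\big(\theta_a(|Z_x|/\lambda)\in\cdot\,,\ |Z_x|<\lambda\big)\,\nu(da)\quad\text{on }(0,\ell].$$
By (2.3), $\|T\|\le C\lambda^k$. Fix $\lambda$ so that $\|T\|\le1/4$ and $q:=\mathbb P(|Z_x|\ge\lambda)\ge1/2$. The map $\zeta\mapsto(1-T\zeta)/q$ is a contraction of $\{0\le\zeta\le2\}$. Its fixed point satisfies $q\zeta+T\zeta=1$, which gives (1.2).

Write $\theta=\theta_a(\cdot/\lambda)$ and $r=|Z_x|$. If $\theta$ is locally Lipschitz, then for $r>0$
$$|\nabla_x\gamma|\le C\big(|\theta'(r)|+\theta(r)+S(\theta(r))/r\big).$$
In general this holds because $\exp_xu-x$ is smooth and vanishes at $u=0$. On $S^2$ use $\gamma=(\cos\theta-1)x+\sin\theta\,Z_x/r$.

Along a fixed minimizing geodesic from $x$ to $y$, almost surely $Z$ has no zero, because the normal spaces along it fill a set of dimension at most $m-k+1<m$. Integration along the geodesic gives
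$$\mathbb E|\gamma(x,a,\xi)-\gamma(y,a,\xi)|^2\le C_\lambda\big(\mathcal E(\theta_a)+a^2\big)d(x,y)^2.$$
Piecewise linear interpolation and Fatou's lemma extend this to all profiles. This proves (MS).

In the Lipschitz case the same integration gives the bound $C_\lambda L(a)d(x,y)$ for almost every $\xi$, hence for every $\xi$ by continuity. This proves (PW). $\square$

The next lemma supplies profiles in dimension two.

**Lemma 2.2.** *Let $a,M>0$ and $0\le\beta\le a$. Suppose $U(s)=1+MR(s,a)/a^2$ is finite for $s>\beta$. Let $0\le G_0\le\beta^2/(2a^2U(\beta)^2)$, and put*
$$h(s)=\frac sa\min\Big\{\frac{w(s)}M,\frac1{aU(s)^2}\Big\},\qquad G(s)=G_0+\int_\beta^sh.$$
*Then $G\le1/2$ on $[\beta,a]$, and*
$$\int_\beta^a\frac Gh\,ds\le a^2,\qquad G(s)\ge\frac{(s/a)^3}{12\,U(s/2)^2}\quad(2\beta<s\le a).$$

**Proof.** Since $U$ decreases, $G(s)\le s^2/(2a^2U(s)^2)$. Moreover $1/h\le a^3|U'|/s+a^2U^2/s$. Hence $G/h\le a^2|U'|/(2U^2)+s/2$, which gives the integral bound. Finally $\int_{s/2}^s1/h\le3a^3U(s/2)^2/s$, and Cauchy–Schwarz gives $G(s)\ge(s/2)^2/\int_{s/2}^s1/h$. $\square$

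As $h>0$ almost everywhere, $G$ has an absolutely continuous inverse. Set $\theta(r)=G^{-1}(r^2)$, continued by the constant $a$. On the range $G_0<r^2<1$,
$$\theta_\#(r\,dr)\le\delta_a+\tfrac12h\,ds,\qquad\int\theta'^2r\,dr=2\int_\beta^a\frac Gh\,ds,\qquad\int\theta^2\frac{dr}r=\int_0^as\log\frac1{G(s\vee\beta)}\,ds.\tag{2.4}$$

We turn to the tools for necessity.

**Lemma 2.3.** *Let $(\Omega,\mathfrak m)$ be a measure space, and let $\alpha:\Omega\to(0,\ell]$ have an image measure $\nu_1$ with finite tails. For $D\ge0$ in $L^1(\mathfrak m)$ and $\bar\nu_1(a)>0$, put*
$$D^*(a)=\Big(\sup_{0<t\le a}\frac2{\bar\nu_1(t)}\int_{\alpha\ge t}\sqrt D\,d\mathfrak m\Big)^2.$$
*Then $\int D^*d\nu_1\le16\int D\,d\mathfrak m$, and $\mathfrak m\{\alpha\ge a,\ D\le D^*(a)\}\ge\bar\nu_1(a)/2$.*

**Proof.** The first claim is the Hardy–Littlewood–Doob $L^2$ maximal inequality for the nested sets $\{\alpha\ge t\}$. The second is Markov's inequality. $\square$

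The following is a non-sharp form of the vortex lower bounds of Jerrard [6] and Sandier [12]; see [5] for surfaces. We give a short proof by averaging over balls, as in Brezis and Nirenberg [3]. Related Lorentz-space estimates appear in [13].

**Lemma 2.4.** *Let $k=2$ and $\chi(K)\ne0$. Let $V$ be an $H^1$ tangent field with $|V|\le1$ and $|\nabla V|\le F_1+F_2$, where $F_i\ge0$. If $\delta>0$, $|\{|V|<1\}|\le\delta^2$ and $\int F_1\le\delta$, then $\delta\ge c\exp(-C\int F_2^2)$, with $c,C$ depending only on $K$.*

**Proof.** Fix $r_0$ small and $C_1$ large. We may assume $C_1\delta<r_0$. For $C_1\delta\le r\le r_0$, let $V_r(x)\in\mathbb R^m$ be the mean of $V$ over $B(x,r)$. The continuous tangent field $P_xV_r(x)$ vanishes at some $x$. There $|V_r(x)|\le Cr$, since $V(y)=P_yV(y)$. But the mean of $|V|$ over $B=B(x,r)$ is at least $3/4$. Poincaré's inequality gives $\int_B|\nabla V|\ge cr$, and so $\int_BF_2\ge cr/2$.

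Thus the decreasing rearrangement satisfies $\int_0^{Cr^2}F_2^\downarrow\ge cr/2$ for all these $r$. By Hardy's inequality,
$$4\int F_2^2\ge\int_0^\infty\Big(\frac1\tau\int_0^\tau F_2^\downarrow\Big)^2d\tau\ge c\log\frac{r_0}{C_1\delta}.\qquad\square$$

For $0\le\theta\in H^1(K)$ and $s>0$, put
$$\psi_{s,j}=\min\{1,j(\theta-s)^+\},\qquad A(s)=|\{\theta>s\}|,\qquad p(s)=\liminf_{j\to\infty}\int|\nabla\psi_{s,j}|.$$
For $k\ge2$, the Sobolev–Poincaré inequality gives
$$p(s)\ge c\min\{A(s),1-A(s)\}^{(k-1)/k}.\tag{2.5}$$

Suppose now that $k=2$, $\chi(K)\neq0$, and $\theta=|u|$ for an $H^1$ tangent field $u=\theta v$. Then
$$p(s)\ge cA(s)e^{-CD(s)},\qquad D(s)=\int_{\theta>s}|\nabla v|^2.\tag{2.6}$$
If $A(s)\le1/2$, this follows from (2.5). Otherwise take $\delta>p(s)$. By (2.5), some $\psi=\psi_{s,j}$ has $\int|\nabla\psi|\le\delta$ and $|\{\psi<1\}|\le C\delta^2$. Apply Lemma 2.4 to $V=\psi v$, with $C\delta$ in place of $\delta$.

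We can now state the main result.

**Theorem 2.5.** *(i) If $\chi(K)=0$, every $\nu$ is PW-realizable. If $k\ge3$, every $\nu$ is MS-realizable.*

*(ii) Let $\chi(K)\ne0$ and $\ell<\operatorname{inj}(K)$. Then $\nu$ is PW-realizable if and only if*
$$\int\Big(\frac{\bar\nu(a)}{g(a)}\Big)^{2/k}\nu(da)<\infty.\tag{2.7}$$

*(iii) Let $k=2$, $\chi(K)\ne0$ and $\ell<\operatorname{inj}(K)$. Then $\nu$ is MS-realizable if and only if*
$$\int\nu(da)\int_0^as\log\Big(1+\frac{\bar\nu(a)}{a^2}\int_s^a\frac{dt}{w(t)}\Big)ds<\infty.\tag{2.8}$$

*The sufficiency statements in (ii) and (iii) hold for every finite $\ell$.*

**Proof. (a) Necessity.** Let $\gamma$ satisfy (1.2), and put $u_e(x)=\exp_x^{-1}(x+\gamma(x,e))$. Since $\ell<\operatorname{inj}(K)$, we may write $u_e=\Psi(x,\gamma)$, where $\Psi$ is smooth, compactly supported and tangent-valued, with $\Psi(x,0)=0$. Thus $u$ inherits (PW) or (MS). In charts its difference quotients are bounded in $L^2(n\otimes dx)$, so
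$$\int\|u_e\|_{H^1}^2\,n(de)<\infty.$$

Put $\theta_e=|u_e|$ and $\alpha(e,x)=\theta_e(x)$, and let $\mathfrak m=n\otimes dx$ on $\Omega=\{\alpha>0\}$. By (1.2), the image of $\mathfrak m$ under $\alpha$ is $\nu$.

*Proof of (2.7).* Under (PW), $u_e$ is $L_e$-Lipschitz with $L\in L^2(n)$, and $u_e$ has a zero. Whenever $A_e(s)>0$ we therefore have $1-A_e(s)\ge c(s/L_e)^k$. By (2.5),
$$p_e(s)\ge cA_e(s)(s/L_e)^{k-1}.$$
Since $|\nabla\theta_e|\le L_e$, Fatou's lemma and differentiation of $\nu$ give, for almost every $s$,
$$w(s)\ge\int\frac{p_e(s)}{L_e}\,n(de)\ge cs^{k-1}\int_{\alpha>s}L_e^{-k}d\mathfrak m.$$
Lemma 2.3 with $D=L_e^2$ yields $g(a)\ge c\bar\nu(a)D^*(a)^{-k/2}$, and hence (2.7).

*Proof of (2.8).* Put $\bar p(s)=\int p_e(s)n(de)$. Let $\eta$ be the image of the finite measure $|\nabla\theta_e|^2\mathfrak m$ under $\alpha$. Fatou's lemma and Cauchy–Schwarz on $\{s<\alpha\le s+1/j\}$ give $\bar p^2\le w\eta'$ almost everywhere. With $0/0=0$, it follows that
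$$Q(s,a):=\int_s^a\frac{\bar p^2}w\,dt\le\eta((0,\ell])<\infty.\tag{2.9}$$

Let $D_s(e,x)=CD_e(s)1_{\alpha>s}$, with $D_e$ and $C$ from (2.6). Since $\int2sD_e(s)ds=\int\theta_e^2|\nabla v_e|^2\le\|u_e\|_{H^1}^2$,
$$\int_0^\ell s\int D_s\,d\mathfrak m\,ds<\infty.\tag{2.10}$$
For $s<t<a$, (2.6) and Lemma 2.3 give
$$\bar p(t)\ge c\int_{\alpha\ge a}e^{-D_s}d\mathfrak m\ge c\,\bar\nu(a)e^{-D_s^*(a)}.$$
Therefore
$$R(s,a)\le C\,\bar\nu(a)^{-2}e^{2D_s^*(a)}Q(s,a),\tag{2.11}$$
and so
$$\log\Big(1+\frac{\bar\nu(a)R(s,a)}{a^2}\Big)\le2D_s^*(a)+\frac Ca\Big(\frac{Q(s,a)}{\bar\nu(a)}\Big)^{1/2}.$$

Integrate against $1_{s<a}\,s\,ds\,\nu(da)$. The first term has finite integral by Lemma 2.3 and (2.10). For the second, put $q_j=4^{-j}\int_0^{2^j\wedge\ell}t^2\bar p^2/w\,dt$, so that $\sum q_j<\infty$ by (2.9). For $a\in I_j$, Cauchy–Schwarz gives
$$\frac1a\int_0^asQ(s,a)^{1/2}ds\le2^jq_j^{1/2}.$$
By (2.1), the second integral is at most $C\sum_j(4^j\nu(I_j))^{1/2}q_j^{1/2}<\infty$.

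**(b) Sufficiency.** *Part (i).* If $k\ge3$, apply Lemma 2.1 to $\theta_a\equiv a$, whose energy is at most $Ca^2$. This is the averaged radial projection familiar from [4].

If $\chi(K)=0$, take a smooth unit tangent field $V$. For $k=1$ let $v=\pm V$ with a random sign. For $k\ge2$ let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and put $Z=(P_x-VV^{\mathsf T})\xi$. Let $\tau:[0,\infty)\to[0,\pi)$ be the increasing map that sends the law of $|Z|$ to the law with density proportional to $\sin^{k-2}$. Then $\tau(0)=0$, and $\tau'$ has a finite limit at $0$ and tends to $0$ at infinity. Hence
$$v(x)=\cos\tau(|Z|)\,V+\sin\tau(|Z|)\,Z/|Z|$$
is $C(1+|\xi|)$-Lipschitz in $x$. It is uniform on each unit tangent sphere. So $\gamma=\exp_x(av(x))-x$, with $n=\nu\otimes\mathbb P$, satisfies (PW) and (1.2).

*Part (ii).* Let $F=(\bar\nu/g)^{1/k}$. Apply Lemma 2.3 on $((0,\ell],\nu)$ to $D=F^2$, and put $L(a)=a+D^*(a)^{1/2}$. This function is nondecreasing and lies in $L^2(\nu)$. Since $g$ decreases and $\int_{[t,\ell]}\bar\nu\,d\nu\ge\bar\nu(t)^2/2$, the mean of $F$ over $[t,\ell]$ is at least $F(t)/2$. Thus $L\ge F$, and
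$$\int_{[t,\ell]}L^{-k}d\nu\le g(t).$$
The profiles $\theta_a(r)=\min\{L(a)r,a\}$ satisfy $\mu_{\theta_a}\le\delta_a+L(a)^{-k}s^{k-1}1_{s<a}ds$. As $s^{k-1}g(s+)\le w(s)$ almost everywhere, (2.3) holds and Lemma 2.1 applies.

*Part (iii).* For $a\in I_j$ take $M(a)=\nu(I_j)$. By (2.2), $J_M\in L^1(\nu)$. In particular, for $\nu$-almost every $a$, $R(s,a)$ is finite for all $s>0$. Use Lemma 2.2 with $\beta=G_0=0$. By (2.4), the resulting profile has
$$\mathcal E(\theta_a)\le C\big(a^2+J_M(a)\big).$$
Moreover,
$$\int_{a>s}h_a(s)\,\nu(da)\le w(s)\sum_{2^j>s}s\,2^{1-j}\le4w(s).$$
So (2.3) holds, and Lemma 2.1 completes the proof. $\square$

**Remark 2.6.** Part (a) uses only the distribution of jump lengths averaged over $x$. It therefore constrains non-isotropic viable equations as well. For example, in the setting of (iii), suppose that $\nu$ is infinite and singular. Then its jump kernel is not even the sum of a finite kernel and a kernel given by an (MS) coefficient. Indeed, the averaged length measure of the second kernel would be singular, hence zero by (2.8).

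## 3. The case of $S^2$

Let $K=S^2$ and $\ell=\pi$, and take $S=\sin$. Now a jump map can avoid fixed points by sending some point to its antipode, and the criteria change. For $0<a<\pi$ put
$$g_\pi(a)=\operatorname*{ess\,inf}_{a<s<\pi}\frac{w(s)}{\pi-s},$$
$$J^0(a)=\int_0^as\log(1+R(s,a))ds,\qquad J^\pi(a)=\int_a^\pi(\pi-s)\log(1+R(a,s))ds,$$
$$J^\flat(a)=\begin{cases}\displaystyle\int_0^as\log\big(1+\min\{R(s,a),R(a,\tfrac\pi2)\}\big)ds,&a\le\frac\pi2,\\[2mm]\displaystyle\int_a^\pi(\pi-s)\log\big(1+\min\{R(a,s),R(\tfrac\pi2,a)\}\big)ds,&a>\frac\pi2.\end{cases}$$
We say that *the equator is accessible* if $J^0(\pi/2)$ or $J^\pi(\pi/2)$ is finite. For constant $M>0$, the functions $J_M$ and $J^0$ differ by a bounded amount.

For $f\in H^1(S^2;S^2)$ write $f(x)=\cos\theta\,x+\sin\theta\,v$, where $\theta=d(x,f(x))$. From $|f-x|=2\sin(\theta/2)$, $|f+x|=2\cos(\theta/2)$ and $\sin\theta\,v=P_x(f-x)$ we obtain
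$$\int|\nabla\theta|^2+\sin^2\theta\,|\nabla v|^2\le C\|f-\mathrm{id}\|_{H^1}^2.\tag{3.1}$$
Keep the notation $A,p$, and now put $D(s)=\int_{s<\theta<\pi/2}|\nabla v|^2$. Replacing $f$ by $-f$ replaces $\theta$ by $\pi-\theta$. We call this *reflection*.

**Lemma 3.1.** *(i) For each $s\in(0,\pi/2)$, at least one of the inequalities*
$$p(t)\ge cA(t)e^{-CD(s)},\qquad p(t)\ge c(1-A(t))e^{-CD(s)}$$
*holds simultaneously for all $t\in(s,\pi/2)$, with absolute constants.*

*(ii) There are absolute constants $\varepsilon,c,C$ such that $\|f-\mathrm{id}\|_{H^1}\le\varepsilon$ implies*
$$p(s)\ge cA(s)e^{-CD(s)}\qquad(0<s<\pi).\tag{3.2}$$
*For arbitrary $f$, (3.2) holds for $f$ or for $-f$, with $c>0$ depending on $f$.*

**Proof.** (i) Let $\delta=c_0e^{-C_0D(s)}$ with $c_0$ small. Suppose $p(t)<\delta A(t)$ and $p(t')<\delta(1-A(t'))$ for some $t,t'\in(s,\pi/2)$. By (2.5), both $1-A(t)$ and $A(t')$ are at most $C\delta^2$, so $t<t'$. For suitable large $j,j'$, the function $\psi=\psi_{t,j}-\psi_{t',j'}$ takes values in $[0,1]$, vanishes off $\{s<\theta<\pi/2\}$, and satisfies
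$$\int|\nabla\psi|\le2\delta,\qquad|\{\psi<1\}|\le C\delta^2.$$
For suitable $c_0,C_0$ this contradicts Lemma 2.4 applied to $\psi v$.

(ii) Fix a small $r_0\le1/100$. By Poincaré's inequality, there is $r_1\in(0,r_0]$ such that $f$ has mean oscillation at most $1/100$ on all balls of radius at most $r_1$. For $r\le r_1$, the averages $f_r$ then satisfy $|f_r|\ge0.99$ and have a common degree. If $\|f-\mathrm{id}\|_{H^1}\le\varepsilon$ with $\varepsilon$ small, we can take $r_1=r_0$, and the degree is $1$. In general, after a possible reflection, the degree is not $-1$.

Let $s<\pi/2$. As in (2.6), we may assume $A(s)>1/2$ and choose $\delta>p(s)$ and $\psi=\psi_{s,j}$, now with $s+1/j<\pi/2$. Put $V=\psi v$ on $\{\theta\le\pi/2\}$ and $V=f$ elsewhere. Then $V\in H^1$, and
$$\langle V,f\rangle\ge0,\qquad\langle V,-x\rangle\ge0,\qquad|\nabla V|\le|\nabla\psi|+|\nabla v|1_{s<\theta<\pi/2}+|\nabla f|.$$

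Let $C_1\delta\le r\le r_1$. Suppose $V$ had mean oscillation at most $1/100$ on every ball of radius $r$. Then $|V_r|\ge0.9$, and both $\langle V_r,f_r\rangle$ and $\langle V_r,-x\rangle$ would be at least $-1/100$. The linear homotopies from $V_r$ to $f_r$ and to $-\mathrm{id}$ would avoid $0$. This forces $\deg f_r=-1$, a contradiction.

So for each such $r$ some ball has $\int_B|\nabla V|\ge cr$. The rearrangement argument of Lemma 2.4 gives
$$\delta\ge cr_1\exp\big(-CD(s)-C\|\nabla f\|_2^2\big).$$
This proves (3.2) for $s<\pi/2$. In particular $|\{\theta\le\pi/2\}|>0$. This measure is at least $1/2$ when $f$ is $\varepsilon$-close to the identity. For $s\ge\pi/2$, (3.2) now follows from (2.5). $\square$

**Theorem 3.2.** *Let $\nu$ be any measure on $(0,\pi]$ with $\int a^2\nu(da)<\infty$.*

*(i) $\nu$ is PW-realizable on $S^2$ if and only if $(0,\pi)$ splits into a lower interval $\Sigma_0$ and an upper interval $\Sigma_\pi$, either possibly empty, such that $\nu_0=\nu|_{\Sigma_0}$ and $\nu_\pi=\nu|_{\Sigma_\pi}$ satisfy*
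$$\nu_\pi\text{ is finite},\qquad\int\frac{\nu_0([a,\pi))}{g(a)}\nu_0(da)+\int\frac{\nu_\pi((0,a])}{g_\pi(a)}\nu_\pi(da)<\infty.\tag{3.3}$$

*(ii) If the equator is not accessible, $\nu$ is MS-realizable if and only if*
$$\int_{(0,\pi/2]}J\,d\nu+\int_{(\pi/2,\pi)}J^\pi d\nu<\infty.\tag{3.4}$$
*If it is accessible, $\nu$ is MS-realizable if and only if*
$$\int_{(0,\pi/2]}\min\{J,1+J^\flat\}\,d\nu+\int_{(\pi/2,\pi)}J^\flat d\nu<\infty.\tag{3.5}$$

**Proof.** For necessity we write $f_e=\mathrm{id}+\gamma(\cdot,e)$. For sufficiency, an atom at $\pi$ always receives the constant profile $\pi$.

**(a) Proof of (i).** Under (PW), the norms $L_e=\|f_e-\mathrm{id}\|_{W^{1,\infty}}$ lie in $L^2(n)$, and $\theta_e$ is $CL_e$-Lipschitz. The tangent field $P_xf_e(x)$ has a zero. So a map $f_e$ without fixed points sends some point to its antipode, and then $L_e\ge2$. Such maps have finite $n$-measure. Apply the proof of (2.7) to the maps with fixed points, and its reflection to the others. This gives (3.3) for some decomposition $\nu|_{(0,\pi)}=\nu_0+\nu_\pi$.

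If the intervals $\{g>0\}$ and $\{g_\pi>0\}$ are disjoint, this decomposition is already a splitting into intervals. Otherwise split at a common point $a_0$. The condition on the upper interval holds because $g_\pi\ge g_\pi(a_0)$ there.

On $(0,a_0]$ we have $\nu([a,a_0])\le\bar\nu_0(a)+C$ and $g\ge g(a_0)$. The set $\{\bar\nu_0<1\}$ has finite $\nu$-measure, so its contribution is finite. On its complement $\bar\nu_0/g$ is bounded, because
$$\frac{\bar\nu_0(a)^2}{2g(a)}\le\int\frac{\bar\nu_0}g\,d\nu_0.$$
It is therefore integrable there against both $\nu_0$ and $\nu_\pi$. This gives the condition on the lower interval.

Conversely, apply Lemma 2.1 with the profiles of Theorem 2.5(ii) for $\nu_0$ and the reflected construction for $\nu_\pi$.

**(b) Necessity in (ii).** By (3.1), the bounds (2.9) and (2.10) remain valid. Split $E$ into $E_1=\{\|f_e-\mathrm{id}\|_{H^1}\le\varepsilon\}$ and its complement $E_2$. Correspondingly $\nu=\nu_1+\nu_2$, and both $n(E_2)$ and $\nu_2$ are finite. The proof of (2.8), with (3.2) in place of (2.6), together with (2.2), gives
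$$\int J\,d\nu_1<\infty.\tag{3.6}$$
The set $E_2$ is a countable union of sets on each of which (3.2) holds with a common constant, either for all $f_e$ or for all $-f_e$. The same proof on each set gives
$$\min\{J^0(a),J^\pi(a)\}<\infty\quad\text{for $\nu_2$-a.e. }a\in(0,\pi).\tag{3.7}$$

Now fix $s<\pi/2$. Divide $\{(e,x):e\in E_2,\ s<\theta_e(x)\le\pi/2\}$ into two classes according to Lemma 3.1(i). Let $\nu'$ be the length measure of the first class. The derivation of (2.11) on this class gives
$$\log(1+R(s,a))\le C+2D_s^*(a)+2\log^+\big(1/\bar\nu'(a)\big),$$
and $\int\log^+(1/\bar\nu')\,d\nu'\le1$. On the second class, the same argument with the order of the levels reversed bounds $\log(1+R(a,\pi/2))$. By Lemma 2.3,
$$\int_{(s,\pi/2]}\log\big(1+\min\{R(s,a),R(a,\tfrac\pi2)\}\big)\nu_2(da)\le C+C\int_{E_2}D_e(s)\,n(de).$$
Multiply by $s$, integrate, and repeat after reflection. This yields
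$$\int_{(0,\pi)}J^\flat d\nu_2<\infty.\tag{3.8}$$

It remains to treat $\nu_1$ on $(\pi/2,\pi)$. By (3.6) and (2.2) with $M=a^2$, we have $J^0\in L^1(\nu_1)$. For $a>\pi/2$,
$$J^\flat(a)\le\tfrac{\pi^2}8\log\big(1+R(\tfrac\pi2,a)\big)\le J^0(a).$$
Together with (3.6) and (3.8), this proves (3.5).

Suppose the equator is not accessible. Then $J^0=\infty$ on $[\pi/2,\pi)$, so $\nu_1$ does not charge that interval. For $\nu_2$-almost every $a\le\pi/2$, (3.7) forces $J^0(a)<\infty$ and $R(a,\pi/2)=\infty$. Hence $J^\flat(a)=J^0(a)$. Likewise $J^\flat=J^\pi$ $\nu_2$-almost everywhere on $(\pi/2,\pi)$. Since $\nu_2$ is finite, (3.4) follows from (3.6), (3.8) and (2.2).

**(c) Sufficiency in (ii).** Where the integrand in (3.4) or (3.5) equals $J$, use the profiles from Theorem 2.5(iii). The remaining lengths have finite $\nu$-measure. For each of them it suffices to find a profile with $\mu_{\theta_a}\le\delta_a+Cw\,ds$ and energy at most $C$ times one plus the integrand. In (3.4), the reflection of Lemma 2.2 with $M=1$ and $\beta=0$ does this.

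Suppose now that the equator is accessible. Lemma 2.2 or its reflection, followed by a rescaling that removes the constant part, gives a fixed profile $\Theta$ ending at $\pi/2$ with
$$\mathcal E(\Theta)<\infty,\qquad\mu_\Theta\le Cw\,ds.$$
By reflection we need only treat $a\le\pi/2$. Put
$$\varrho=R(a,\pi/2),\qquad\beta=\inf\{s\in(0,a]:R(s,a)\le\varrho\}.$$
If $\beta=0$, then $J^\flat(a)=J^0(a)$ and Lemma 2.2 with $M=1$ applies directly. Otherwise $\varrho<\infty$, $R(\beta,a)\le\varrho$, and
$$J^\flat(a)=\frac{\beta^2}2\log(1+\varrho)+\int_\beta^as\log(1+R(s,a))\,ds.$$
Let $G_0=\beta^2/(2a^2(1+\varrho/a^2)^2)$. As $r$ decreases, the profile will fall from $a$ to $\beta$, rise to $\pi/2$, and then follow $\Theta$.

- For $r^2\ge G_0$, use Lemma 2.2 with $M=1$. In (2.4), use $G\ge G_0$ when $s\le2\beta$ and the lower bound of the lemma otherwise. The energy is at most $C(1+J^\flat(a))$.
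- For $\beta\le s\le\pi/2$, set $\theta=s$ at $r^2=G_0-\int_\beta^sh_1$, where $h_1=\min\{w,G_0\}/4$. Here $G_0/2\le r^2\le G_0$. The energy is at most $C+CG_0R(\beta,\pi/2)\le C$.
- Inside the radius $r_*$ at which $\pi/2$ is reached, use $\Theta(r/r_*)$. The energy is at most $\mathcal E(\Theta)$.

The three pieces together satisfy $\mu_{\theta_a}\le\delta_a+Cw\,ds$. Lemma 2.1 finishes the proof. $\square$

By rotation invariance, all the kernels below are Wasserstein-Lipschitz in the starting point, which is the type of hypothesis used in [9].

**Example 3.3.** Let $\nu=\delta_a$ with $0<a<\pi$, the geodesic random walk in continuous time. Here $w=0$, so no equation (1.1) satisfying (MS) realizes it on $S^2$. By Theorem 2.5, it is PW-realizable on $S^3$. On $S^4$ it is MS-realizable but not PW-realizable.

**Example 3.4.** Let $\nu(ds)=\exp(-1/\sin^qs)\,ds$ on $(0,\pi)$, with $q>0$. The jump kernel has a $C^\infty$ density on $S^2\times S^2$, positive unless $y=\pm x$. Since $g=g_\pi=0$, it is never PW-realizable.

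As $s\downarrow0$ we have $\log R(s,a)\sim s^{-q}$, and symmetrically at $\pi$. Hence $\nu$ is MS-realizable exactly when $q<2$. So smoothness of the kernel does not guarantee a Lipschitz equation, and (MS) produces strictly more generators than (PW).

**Example 3.5.** Let $q>0$. The measure $|s-1|^q\,ds$ on $(0,\pi)$ is PW-realizable on $S^2$: split at $1$ in (3.3). The measure $|s-1|^q|s-2|^q\,ds$ is not, because $g=g_\pi=0$ on $(1,2)$.

This second measure is MS-realizable exactly when $q<1$. In that case $R(0,\pi)<\infty$. For $q\ge1$, the equator is not accessible and $J=\infty$ on $(1,\pi/2]$.
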